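# Simultaneous Search with Many Positions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker commits to a costly sample from $N$ options and then keeps the $k$ best prizes. Prizes are independent and nonnegative, with arbitrary finite distributions. For instance:

- A firm pays to interview candidates of uncertain quality, and has $k$ jobs to fill.
- A buyer pays for price quotes, and buys from the $k$ cheapest suppliers.

Chade and Smith solved the case of one position, equal fees and success-or-failure prizes. We show that a second position makes even that problem NP hard. Our main result is that the general problem can nevertheless be solved in polynomial time up to *polylogarithmically many search fees, for every $k$*. The loss is $O(\log^5(N+M))$ times the largest fee, where $M$ is the gross value of sampling everything, measured in units of that fee. With a fixed sample size $n$, the method earns a share $1-O((\log^5N)/n)$ of the optimum. We also bound the error of ordinary marginal analysis. A portfolio with no profitable addition or deletion loses at most $5k+4\ln(1+M)$ times the largest fee, and it can lose $k$ fees.

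## 1 Introduction

We study a decision maker (DM) who chooses a sample of options once and for all, pays a fee for each, and exercises the best $k$. Stigler (1961) considered identical options and $k=1$. Chade and Smith (2004, 2006) allowed the options to differ. If each pays a known prize or nothing, and fees are equal, they showed that adding options one at a time by marginal benefit is optimal. The conclusion of their 2004 version asks for an algorithm that handles richer prizes. It also asks what happens when several options may be accepted. We take up both questions together, as applications usually require.

**Example 1.** A hospital must schedule all its interviews before meeting any applicant. It has many posts, and the interviews reveal quality as well as availability.

**Example 2.** A laboratory screens compounds in parallel, and advances the best few.

**Example 3.** A platform pays to solicit bidders for $k$ identical slots, and wants to maximize the surplus from the auction.

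An exact solution is out of reach. For $k=1$ and general prizes, the problem with a fixed sample size is NP hard (Eppstein and Lueker 2002; Goel, Guha, and Munagala 2010). We add that two positions make the fee problem NP hard with success-or-failure prizes. So we ask how many *fees* a tractable rule must waste. This is a demanding standard, since a small percentage of the gross payoff can be worth a great many fees.

Our answer is at most polylogarithmically many, for independent prizes with arbitrary finite distributions and any number of positions (Theorem 1). Likewise, $n+O(\log^5(N/\varepsilon))$ well-chosen options earn a share $1-\varepsilon$ of what the best $n$ options earn. They can be found in time polynomial in the input and in $\log(1/\varepsilon)$.

Earlier guarantees are proportional. For $k=1$, Chen et al. (2016), Mehta et al. (2020), and Segev and Singla (2021) give approximation schemes, and Liu (2026) gives one for every $k$. These lose a share $\varepsilon$ of the gross payoff, with running times exponential in a power of $1/\varepsilon$ or worse. The Poisson relaxation of Gravin, Xu, and Zhou (2024), which also allows rank weights, loses a share $O(n^{-1/4})$ in polynomial time. For $k$ equal positions we reduce this to $O((\log^5N)/n)$. In price minimization, Goel, Guha, and Munagala (2010) *multiply* the search budget by an iterated logarithm. Wang, Gupta, and Williams (2022) obtain multiplicative bounds for adaptive search with $k$ units. Our excess is additive.

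Two obstacles arise. First, the payoff is not concave in the composition of the portfolio, because the DM cares about the standard deviation of her yield. This effect can be worth order $\sqrt{k}$ fees. We remove it by guessing the mean and variance of the yield at a single prize level. Second, some options are worth far more than their fees, so even a slight error in modeling them is too costly. We model the current portfolio exactly and approximate only the *changes* to it. Each error can then be offset by a few unused options.

Several tools are borrowed. Our rounding follows Beck and Fiala (1981) and Karmarkar and Karp (1982). It exploits monotone matrices, as in Eisenbrand, Pálvölgyi, and Rothvoß (2013). Convex comparisons of Bernoulli sums go back to Hoeffding (1956), and moment matching is a standard way to approximate them (Barbour and Čekanavičius 2002; Daskalakis and Papadimitriou 2015). We need a version that is accurate far into the tails and scales with the size of the changed options, and we prove it directly.

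We first describe the problem and show that it is hard. We then give the algorithm, and finally assess marginal analysis. Longer proofs are in the appendix.

## 2 The Model and Two Natural Approaches

**A. The Hiring Problem.** There are $N\ge2$ options, and $N$ also denotes the set of them. Option $i$ has a fee $c_i\in[0,\bar c]$ and a prize $X_i\ge0$. Prizes are independent and not all zero. Their distributions are given as finite lists of values and probabilities, and all data are rational. There are $k\le N$ positions.

The *gross value* $f(S)$ of a portfolio $S\subseteq N$ is the expected sum of its $k$ largest prizes, or of all its prizes if $|S|<k$. Its *net value* is $v(S)=f(S)-c(S)$, where $c(S)=\sum_{i\in S}c_i$. When $\bar c>0$, put $M=f(N)/\bar c$.

**B. Yields.** A *chance vector* $q$ lists finitely many probabilities $q_i$, possibly with a Poisson term. Its *yield* $Y(q)$ is the sum of the corresponding independent Bernoulli and Poisson variables. Write
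$$\mu(q)=EY(q),\qquad D(q)=\sum_iq_i^2,\qquad V(q)=\mu(q)-D(q),\qquad \Phi(q)=E\min\{k,Y(q)\}.$$
Thus $V(q)$ is the variance. The Poisson term adds nothing to $D$. In inequalities between vectors and in $\ell_1$ distances, its mean counts as one more coordinate. Let $q\oplus s$ be $q$ with this mean raised by $s$.

List the prize values as $0=u_0<u_1<\dots<u_m$. For each *threshold* $t\ge1$, put $w_t=u_t-u_{t-1}$ and $p_i(t)=\Pr(X_i\ge u_t)$. Every $p_i(t)$ weakly falls in $t$. Let $p_S(t)$ be this chance vector with the coordinates outside $S$ set to zero. Counting the hires who clear each threshold gives
$$f(S)=\sum_tw_t\,\Phi(p_S(t)).\tag{1}$$

**Lemma 1** *(a) Let $Y_{-i}$ be the yield without coordinate $i$. Then $\partial\Phi/\partial q_i=\Pr(Y_{-i}<k)$, and the derivative of $\Phi$ in the Poisson mean is $\Pr(Y<k)$.*

*(b) If $q\ge q'$ and $s=\mu(q)-\mu(q')$, then $\Phi(q)\ge\Phi(q'\oplus s)$.*

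*Proof* Part (a) follows by differentiation. For (b), a concave $g$ on the nonnegative integers obeys $g(y)\le g(0)+y(g(1)-g(0))$. So among nonnegative integer variables with mean $q_i$, the Bernoulli maximizes $Eg$. Apply this one coordinate at a time. □

By (1) and part (a), $f$ is increasing and submodular.

**C. Two Approaches.** One may search by marginal analysis, adding and deleting single options. Section 5 shows that this works well for small $k$, but can lose $k$ fees. Alternatively, one may treat options as divisible and maximize a concave approximation. But the payoff can be far from concave.

To see this, let sure options pay 1 and cost $1/2$. Let risky ones pay 1 with chance $1/2$, and otherwise nothing, and cost $1/4-\gamma$. A portfolio with $b$ risky options and yield $Y$ has net value $k/2+\gamma b-E|Y-k|/2$. For even $b\le2k$, it is best to take $k-b/2$ sure options, and then $E|Y-k|/2$ is asymptotic to $\sqrt{b/(8\pi)}$. Choose $\gamma$ so that $b=0$ and $b=2k$ tie. The portfolios halfway between them are then worse by order $\sqrt k$ fees.

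## 3 Two Positions Make the Problem NP Hard

**Proposition** *Maximizing $v$ is NP hard for $k=2$, even if fees are equal and each option pays a known prize or nothing.*

*Proof* Take a Subset Sum instance with positive integers $a_i$, total $A$, and target $b\le A$. Put $\theta=1/(8A^4)$, and let the fee be $\bar c=2\theta A$. Option 0 pays 1 for sure. Option $i$ succeeds with chance $\alpha_i=\theta a_i$, and its prize $z_i$ solves
$$\alpha_iz_i=\bar c+\theta^2(a_ib-a_i^2/2).$$
Then $1\le z_i\le3A$. Option 0 always adds at least $1-\theta A>\bar c$, so it is in every optimal portfolio.

Let $S$ be the other options chosen and $Y$ their number of successes. The DM collects the sure prize exactly when $Y\le1$. She forgoes $(Y-2)^+\le\binom Y3$ of the others. Also,
$$\binom Y2-2\binom Y3\le\mathbf 1\{Y\ge2\}\le\binom Y2,\qquad E\binom Y3\le\frac{(\theta A)^3}6.$$
Since $E\binom Y2=\sum_{i<j\in S}\alpha_i\alpha_j$, her net value is within $\theta^3A^4=\theta^2/8$ of
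$$1-\bar c+\frac{\theta^2}2\Big[b^2-\Big(\sum_{i\in S}a_i-b\Big)^2\Big].$$
So an optimal portfolio hits the target whenever some subset does. □

## 4 A Nearly Optimal Algorithm

### 4.1 The Hiring Problem Nearly Solved

**Theorem 1** *Assume independent prizes with finite supports, and any number $k$ of positions. Given $n\le N$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a portfolio $S$ with*
$$|S|\le n+C\ln^5(N/\varepsilon),\qquad v(S)\ge\max_{|T|\le n}v(T)-C\bar c\,\ln^5(N/\varepsilon)-\varepsilon f(N).$$
*Here $C$ is an absolute constant. The running time is polynomial in the input length and $\log(1/\varepsilon)$.*

For the fee problem, take $n=N$ and $\varepsilon=1/(2+M)$.

**Corollary 1** *If $\bar c>0$, a portfolio whose net value is within $O(\log^5(N+M))\,\bar c$ of the maximum can be found in polynomial time.*

**Corollary 2** *Let $f_n^*=\max_{|T|\le n}f(T)$, where $n\ge1$. In time polynomial in the input and $\log(1/\varepsilon)$, one can find at most $n+O(\log^5(N/\varepsilon))$ options worth at least $(1-\varepsilon)f_n^*$. In polynomial time, one can find at most $n$ options worth at least $(1-O((\log^5N)/n))f_n^*$.*

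*Proof* Use zero fees and accuracy $\varepsilon/N$, noting that $f(N)\le Nf_n^*$. For the second claim, take $\varepsilon=1/N$ and repeatedly delete the option of least marginal value. By submodularity, this retains a share at least $n/|S|$ of $f(S)$ when $|S|>n$. □

Theorem 1 also covers Stigler's buyer. Suppose she wants $k\le n$ units, and prices are independent with finite supports in $[1,\rho]$. Let the prize be $\rho$ minus the price, and use accuracy $\varepsilon/\rho$. Then $n+O(\log^5(N\rho/\varepsilon))$ quotes give an expected bill within a factor $1+\varepsilon$ of the best attainable with $n$ quotes.

### 4.2 Three Ingredients

Put
$$L=\lceil C_0\ln(N/\varepsilon)\rceil,\qquad R=\kappa L^4,\qquad K=\lceil C_1\sqrt\kappa\,L^3\rceil,\qquad \zeta=e^{-L/2}.$$
The absolute constants $C_1$, $\kappa$ and $C_0$ are chosen large, in this order. In particular, $\kappa$ is an integer and $12LK\le R$.

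Appendix A.1 modifies the data, changing every net value by at most $\varepsilon f(N)/4$, so that:

- $\sum_tw_t\le\bar u\equiv4N^2f(N)/\varepsilon$;
- every positive chance is at least $2^{1-L}$;
- $\|p_N(t)-p_N(t+1)\|_1\le1$, and all chances vanish at the top threshold;
- fees are at most $\bar c$, though possibly negative.

We use the modified data for the rest of §4. For a fractional portfolio $x\in[0,1]^N$, write $\mu_x(t)=\sum_ix_ip_i(t)$ and $D_x(t)=\sum_ix_ip_i(t)^2$. A set is identified with its indicator vector.

**A. Two Moments Suffice.** Suppose two yields have equal means and similar variances. If they differ only in small chances, then a correspondingly small addition to either one makes up the difference.

**Lemma 2** *There is an absolute constant $C_2$ such that the following holds for $B\ge L\ge1$ and $\eta\in[0,1]$. Let $q,q'$ have equal means. Suppose they agree except in their Poisson terms and in coordinates where both are at most $\eta$. Let $\sigma^2$ be the smaller variance. If $|D(q)-D(q')|\le\eta\sqrt B(\sigma+\sqrt B)$, then*
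$$\Phi\big(q'\oplus C_2\eta\sqrt{LB}\big)\ge\Phi(q)-C_2(k+\sigma^2)e^{-L}.$$

**B. Unused Options Pay for Errors.** The unused supply of options with chance at least $2^{-j}$ is $A_j(t)=\sum_{i:\,p_i(t)\ge2^{-j}}(1-x_i)$. Define the *grain* of $x$ by
$$\eta_x(t)=\max_{0\le j<L}2^{1-j}\min\{1,A_j(t)/R\}.$$
Roughly, this is the largest chance at which $x$ leaves $R$ options in reserve. It lies in $[0,2]$ and weakly falls in $t$. Moving halfway toward any $z\in[0,1]^N$ preserves at least half of each $A_j$, so
$$\eta_{(x+z)/2}\ge\eta_x/2.\tag{2}$$

**Lemma 3 (Rounding)** *Given $x$ and a threshold $\tau$, one can compute in polynomial time a portfolio $S$ such that, for all $t$:*

*(a) $p_i(t)\le\eta_x(t)$ for every $i\notin S$;*

*(b) $R\eta_x(t)/4\le\mu_S(t)-\mu_x(t)\le3LR\eta_x(t)$;*

*(c) $|D_S(\tau)-D_x(\tau)|\le3LR\eta_x(\tau)$;*

*(d) $|S|\le\sum_ix_i+2LR$ and $c(S)\le c\cdot x+2LR\bar c$.*

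*If $x$ is itself a portfolio, then $S$ contains it and does not depend on $\tau$.*

**C. A Concave Model Around a Portfolio.** A *guess* has three parts:

- a threshold $\tau$, called the *pivot*;
- a number $\hat\mu=\mu_N(\tau)-hp_j(\tau)$, for some option $j$ and $h\in\{0,\dots,N\}$;
- a multiple $\hat D$ of $1/N$ in $[0,N]$.

There are polynomially many guesses. Each defines a polytope
$$\mathcal X=\Big\{x\in[0,1]^N:\ \mu_x(\tau)=\hat\mu,\ \ \hat D\le D_x(\tau)\le\hat D+\tfrac1N,\ \ \sum_ix_i\le n+3LR\Big\}.$$

Let $S$ be the rounding of some $x\in\mathcal X$, so that $\mu_S(\tau)\ge\hat\mu$. Fix $t<\tau$, and rank all options by decreasing $p_i(t)$, breaking ties by label. For $\mu\ge\hat\mu$, build a chance vector $q^S_t(\mu)$ from zero in two passes. First pour mass $\hat\mu$ into the options of $S$ in rank order, filling each up to $p_i(\tau)$. Then pour in mass $\mu-\hat\mu$ in the same order, filling each up to $p_i(t)$. Any overflow becomes a Poisson term. Define
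$$\psi_t^S(\mu)=\Phi(q_t^S(\mu))\quad\text{for }t<\tau,\qquad\psi_t^S(\mu)=\mu\quad\text{for }t\ge\tau.$$
Below the pivot, this model is exact at $S$, since $q_t^S(\mu_S(t))=p_S(t)$.

Each $\psi_t^S$ is weakly increasing and concave. Indeed, while coordinate $i$ is being filled, the slope is the constant $\Pr(Y_{-i}<k)$. When the pouring moves on to $i'$, we have $q_i=p_i(t)\ge q_{i'}$, so the slope weakly falls. In the Poisson phase the slope is $\Pr(Y<k)$, which is no larger and keeps falling.

For the right guess, all of these models nearly agree with one another and with the true payoff.

**Lemma 4** *Let $|T|\le n$. There are a guess and a point $y\in\mathcal X$, with $c\cdot y\le c(T)+3LR\bar c$, that have the following property. For all $x,x'\in\mathcal X$ with roundings $S,S'$, all $t$, and all $\mu$ in the domain of $\psi_t^S$:*

*(a) $\Phi(p_S(t))\ge\psi_t^S\big(\mu_x(t)+R\eta_x(t)/4\big)-\zeta$;*

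*(b) $\psi_t^{S'}\big(\mu+K\max\{\eta_x(t),\eta_{x'}(t)\}\big)\ge\psi_t^S(\mu)-\zeta$;*

*(c) $\psi_t^S\big(\mu_y(t)+K\eta_x(t)\big)\ge\Phi(p_T(t))-\zeta$.*

### 4.3 The Algorithm

Run the following for every guess with $\mathcal X\ne\varnothing$.

**Start** *Choose any $x^0\in\mathcal X$.*

**Step $r=0,\dots,L-1$** *Round $x^r$ to $S^r$. Write $\eta_r=\eta_{x^r}$ and $\psi^r_t=\psi_t^{S^r}$. Find $z^r\in\mathcal X$ that maximizes, to within $\zeta\bar u$, the concave function*
$$\Gamma_r(z)=\sum_tw_t\,\psi^r_t\big(\mu_z(t)+K\eta_r(t)\big)-c\cdot z.$$
*Move halfway, setting $x^{r+1}=(x^r+z^r)/2$.*

**Stop** *Round $x^L$ to $S^L$.*

The output is the best of the final portfolios. The half step matters. A full step might exhaust the unused options that pay for the error in the current model, and (2) rules this out.

*Proof of Theorem 1* The size bound follows from Lemma 3(d) and the definition of $\mathcal X$. Let $T$ be optimal among sets of size at most $n$, and take the guess of Lemma 4. By part (c) of that lemma,
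$$\Gamma_r(z^r)\ge\Gamma_r(y)-\zeta\bar u\ge v(T)-3LR\bar c-2\zeta\bar u\equiv G.$$
Consider the potential
$$\Psi_r=\sum_tw_t\,\psi_t^r\big(\mu_{x^r}(t)+3rK\eta_r(t)\big)-c\cdot x^r.$$
By (2), $\eta_r\le2\eta_{r+1}$, and therefore
$$3(r+1)K\eta_{r+1}\ge\tfrac12(3r+1)K\eta_r+K\max\{\eta_r,\eta_{r+1}\}.$$
By Lemma 4(b), the last term pays for replacing $\psi^{r+1}_t$ by $\psi^r_t$. What remains of the argument of $\psi^r_t$ is the average of its arguments in $\Psi_r$ and in $\Gamma_r(z^r)$. So concavity gives
$$\Psi_{r+1}\ge\tfrac12\Psi_r+\tfrac12\Gamma_r(z^r)-\zeta\bar u\ge\tfrac12(\Psi_r+G)-\zeta\bar u.$$
Since $\Psi_0\ge-N\bar c$ and $G\le2f(N)$, iteration yields
$$\Psi_L\ge G-2\zeta\bar u-2^{-L}\big(2f(N)+N\bar c\big).$$
As $3LK\le R/4$, Lemmas 4(a) and 3(d) give $v(S^L)\ge\Psi_L-2LR\bar c-\zeta\bar u$. For large $C_0$, it follows that
$$v(S^L)\ge v(T)-6LR\bar c-\varepsilon f(N)/2.$$
Returning to the original data costs at most another $\varepsilon f(N)/2$. Finally, $LR=O(\ln^5(N/\varepsilon))$.

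It remains to check the running time. Each $\psi^r_t$ is 1-Lipschitz, and can be evaluated to any precision by convolution. A concave function with such an evaluation oracle can be maximized over a rational polytope by the ellipsoid method. The time is polynomial in the polytope's description and in the logarithms of the Lipschitz constant and the inverse error (Grötschel, Lovász, and Schrijver 1988, chapters 4 and 6). These quantities are bounded uniformly in $r$, so all iterates have polynomial length. □

## 5 Marginally Optimal Sets Are Good When Positions Are Few

A portfolio *passes the marginal test* if no single addition or deletion raises its net value. For a general submodular payoff, this says little about global optimality. Here it says a good deal.

**Theorem 2** *Assume independent prizes with finite supports, and $\bar c>0$. If $S$ passes the marginal test, then for every portfolio $T$,*
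$$v(T)-v(S)\le\big(5k+4\ln(1+M)\big)\bar c.$$

Both terms are needed, up to constants, even with equal fees and success-or-failure prizes. Let every fee be 1.

For the first term, offer $k$ sure prizes of 1 and $k$ sure prizes of 2. The first group passes the test, and loses $k$ fees.

For the second, let $k=1$. Offer $h$ options that pay $2^h$ with chance $1/2$, and one that pays $2^h$ for sure. The $h$ risky options pass the test, and lose $h=\log_2M$ fees.

Theorem 2 shows that rich prizes alone do limited harm to marginal analysis, provided the DM may reconsider earlier choices. Its error can grow in proportion to the number of positions, and that is the loss Theorem 1 removes.

## 6 Conclusion

Simultaneous search with independent prizes is NP hard once two positions are open. Yet for any number of positions, it can be solved in polynomial time up to polylogarithmically many multiples of the largest fee. At this level of accuracy, the failure of concavity is controlled by the mean and variance of the yield at one prize level.

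We have not optimized the constant or the exponent in Theorem 1, and we prove no matching lower bound. At ordinary problem sizes, Theorem 2 gives the better numerical guarantee. The right exponent remains open, as do the cases of unequal positions and correlated prizes.

## A Appendix: Omitted Proofs

Constants hidden in $O(\cdot)$ below are absolute, and do not depend on $C_0$, $C_1$ or $\kappa$. We use Bernstein's inequality: every yield obeys
$$\Pr(|Y-\mu|\ge z)\le2\exp\big(-z^2/(2V+2z/3)\big).$$

### A.1 Modifying the Data

Let $F=f(N)$ in the original data, so that $EX_i\le F$. Cap every prize at $\bar u$, and subtract $E(X_i-\bar u)^+$ from the fee of option $i$. Let $Y(u)$ count the sampled prizes above $u$. The change raises the net value by
$$\int_{\bar u}^\infty E(Y(u)-k)^+\,du\le\int_{\bar u}^\infty(EY(u))^2\,du\le\frac{NF}{\bar u}\cdot NF=\frac{\varepsilon F}4.$$
Here we used $(Y-k)^+\le Y(Y-1)$ and Markov's inequality.

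Next append a top threshold with zero weight and zero chances. By linear interpolation, insert further thresholds of zero weight so that each chance changes by at most $1/(2N)$ per step. Neither operation affects (1).

Finally, replace all chances below $\delta=\varepsilon^2/(16N^3)$ by zero. This lowers (1) by at most $N\delta\bar u=\varepsilon F/4$. Chances remain monotone, and change by at most $1/N$ per step. For large $C_0$, we have $2^{1-L}\le\delta$.

### A.2 Two Moments Suffice: Proof of Lemma 2

Call the Poisson term, together with the coordinates where both vectors are at most $\eta$, the *small part*. It has the same mean $\nu$ in both vectors. Put $d=|D(q)-D(q')|=|V(q)-V(q')|$. If $\eta\le1/2$, then
$$\nu\le2\sigma^2\qquad\text{and}\qquad d\le\eta\nu\le2\eta\sigma^2.\tag{3}$$
Let $A$ be a large absolute constant. In each of three cases, we find a sufficient addition $s=O(\eta\sqrt{LB})$.

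**Case 1: $\eta\le1/2$ and $\sigma^2\le AL$.** A Bernoulli variable with chance $p\le1/2$ is stochastically below a Poisson variable with mean $-\ln(1-p)\le p+p^2$. So replacing the small part of $q$ by a Poisson term of mean $\nu+\eta\nu$ weakly raises $\Phi$. By Lemma 1(b), the result is at most $\Phi(q'\oplus\eta\nu)$. By (3), $\eta\nu=O(\eta L)$.

**Case 2: $\eta>1/2$ and $\sigma^2\le AB$.** Now $d=O(B)$, so both variances are $O(B)$. Let $s$ be a large constant times $\sqrt{LB}$. By Bernstein's inequality, each of the events $Y(q)>\mu(q)+s/2$ and $Y(q'\oplus s)<\mu(q)+s/2$ has chance at most $e^{-L}$. Hence $\Phi(q'\oplus s)\ge\Phi(q)-2ke^{-L}$.

**Case 3: otherwise.** Then $\sigma^2\ge AL$, and
$$d\le\min\{\sigma^2,\ 2\eta\sigma\sqrt B\}.\tag{4}$$
For $\eta>1/2$, this follows from the hypothesis and $\sigma^2\ge4B$. For $\eta\le1/2$, use (3), and also the hypothesis if $\sigma\ge\sqrt B$.

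We may assume that $q,q'$ have no Poisson terms. Otherwise, approximate these by many tiny coordinates and pass to the limit. None of the bounds below depends on the number of coordinates.

*A short path from $q$ to $q'$.* Sort the small coordinates of each vector in decreasing order. Let $\bar\eta=\eta$ if $\eta\le1/2$, and $\bar\eta=1$ otherwise. Let $q^*$ share the common coordinates of $q,q'$, and have small part $(\bar\eta,\dots,\bar\eta,\text{remainder},0,\dots,0)$ with total $\nu$.

We claim that $\|q-q^*\|_1\le4V(q)$, and likewise for $q'$. If $\eta\le1/2$, the distance is at most $2\nu$, and (3) applies. Otherwise, round the small coordinates of $q$ to the nearest integers, which moves $q$ by at most $2V(q)$. The rounded vector is coordinatewise comparable to $q^*$. Their distance is therefore the difference in their means, which is again at most $2V(q)$.

Let $z$ lie in the triangle with vertices $q,q',q^*$. Its small part is sorted, and the partial sums of $q^*-z$ over the small coordinates are nonnegative. Summation by parts gives $z\cdot(q^*-z)\ge0$. So $D$ strictly increases along the segment from $z$ to $q^*$, unless $z=q^*$.

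Suppose $D(q)\le D(q')$. (In the other case, exchange the roles and reverse the path.) Move from $q$ toward $q^*$ until reaching a point $q''$ with $D(q'')=D(q')$. On the chord from $q''$ to $q'$, convexity gives $D\le D(q')$. Push each point of the chord toward $q^*$ until $D=D(q')$. This traces a circular arc, possibly trivial, from $q''$ to $q'$ inside the triangle.

The arc splits into at most three pieces on which any given coordinate is monotone. So the whole path has $\ell_1$ length at most
$$4\big(\|q-q^*\|_1+\|q'-q^*\|_1\big)=O(\sigma^2).$$
Along it, the mean is constant, the variance is at least $\sigma^2$, and $D$ has total variation $d$. Every moving coordinate is at most $2\eta$.

*Smoothness.* Let $Z$ be a yield whose Bernoulli part has variance at least $\sigma^2/2$. We claim that
$$\begin{aligned}\Pr(Z=k-1)&\le O(\sqrt L/\sigma)\Pr(Z<k)+O(e^{-L}),\\ |\Pr(Z=k-1)-\Pr(Z=k-2)|&\le O(L/\sigma^2)\Pr(Z<k)+O(e^{-L}).\end{aligned}\tag{5}$$
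We use the Bernoulli-part device of McDonald (1979). A Bernoulli variable with chance $p$ is a fair coin with probability $2\min\{p,1-p\}$, and a constant otherwise. The number $r$ of fair coins in $Z$ has mean at least $\sigma^2$. By the Chernoff bound, $r\ge\sigma^2/2$ except with chance $e^{-\sigma^2/8}\le e^{-L}$.

Condition on the set of fair coins. Then $Z$ is an independent variable $Z'$ plus a binomial with mass function $b(j)=2^{-r}\binom rj$. The expressions on the left of (5), before taking absolute values, are
$$\sum_j[b(j)-b(j-1)]\Pr(Z'+j<k)\quad\text{and}\quad\sum_j[b(j)-2b(j-1)+b(j-2)]\Pr(Z'+j<k).$$
For $|j-r/2|\le2\sqrt{rL}$, the ratio $b(j-1)/b(j)=j/(r-j+1)$ is $1+O(\sqrt{L/r})$, and consecutive ratios differ by $O(1/r)$. So the two brackets are $O(\sqrt{L/r})\,b(j)$ and $O(L/r)\,b(j)$. The remaining $j$ contribute $O(e^{-L})$, by the binomial tail bound. Averaging proves (5).

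*Moving along the path.* Let $z$ traverse the path while a Poisson term $s$ grows from zero. Put $Y=Y(z\oplus s)$, $P=\Pr(Y<k)$ and $P_i=\Pr(Y_{-i}<k)$. Also put $\beta_i=\Pr(Y_{-i}=k-1)-\Pr(Y_{-i}=k-2)$. Conditioning on coordinate $i$ gives
$$P_i=P+z_i\Pr(Y_{-i}=k-1)=P+z_i\Pr(Y=k-1)+z_i^2\beta_i.$$
For large $A$, the first equality and (5) imply $P_i\le2P+O(e^{-L})$. Since $\sum_i\dot z_i=0$, Lemma 1(a) gives
$$\dot\Phi=P\dot s+\tfrac12\Pr(Y=k-1)\,\dot D+\sum_iz_i^2\beta_i\dot z_i.$$
Choose $\dot s$ to be a large constant times
$$\frac{\sqrt L}{\sigma}|\dot D|+\frac{\eta^2L}{\sigma^2}\|\dot z\|_1.$$
By (5), applied to $Y$ and each $Y_{-i}$, we get $\dot\Phi\ge-O(e^{-L})(|\dot D|+\|\dot z\|_1)$. So $\Phi$ falls by at most $O(\sigma^2e^{-L})$ in all. By (4), the final Poisson term is $O(d\sqrt L/\sigma+\eta^2L)=O(\eta\sqrt{LB})$. □

### A.3 Rounding: Proof of Lemma 3

*Topping up.* For each level $j<L$, list the options whose chance is ever at least $2^{-j}$. Order them by the highest threshold at which this holds, from high to low. Starting from $x$, raise their coordinates to 1 in this order. Stop when the total increase reaches $R$ or the list ends. Let $x^+$ be the coordinatewise maximum of the $L$ resulting vectors. Then $\|x^+-x\|_1\le LR$. If $x$ is integral, so is $x^+$, and we take $S=x^+$.

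Fix $t$, and write $\eta=\eta_x(t)$. The options with $p_i(t)\ge2^{-j}$ form an initial segment of list $j$, so they gain at least $\min\{R,A_j(t)\}$ in total. Hence $\mu_{x^+}(t)-\mu_x(t)\ge R\eta/2$.

Say that option $i$ has class $j$ if $2^{-j}\le p_i(t)<2^{1-j}$. If such an option has $x_i^+<1$, then $A_j(t)>R$, and so $p_i(t)\le\eta$. Coordinates equal to 1 never change later, so (a) holds.

Options with $p_i(t)\le\eta$ add at most $LR\eta$ to the mean. A class containing any other option has $A_j(t)<R$, so it adds at most $2^{1-j}A_j(t)\le R\eta$. Thus
$$R\eta/2\le\mu_{x^+}(t)-\mu_x(t)\le2LR\eta.$$
The increase in $D$ is at most the increase in $\mu$.

*Halving.* Suppose the current vector has a set $J$ of $s\ge16L$ fractional coordinates. Put $U(t)=\sum_{i\in J}p_i(t)$. Group the thresholds with $U(t)>0$ by the class $j$ of $\max_{i\in J}p_i(t)$. Split each group into cells by the integer part of $2^jU(t)/(8L)$. Since $2^jU(t)<2s$, there are at most $L+s/4$ cells.

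Pick one threshold in each cell, and hold $\mu$ fixed there. Also hold fixed $D(\tau)$, the total mass and the total fee. These are at most $s/2$ linear equations on $[0,1]^J$. Move to a vertex of their solution set, which has at most $s/2$ fractional coordinates.

Let $t_0$ be the chosen threshold in the cell of $t$. All chances move in the same direction between $t$ and $t_0$. So the change in $\mu(t)$ is at most
$$\sum_{i\in J}|p_i(t)-p_i(t_0)|=|U(t)-U(t_0)|\le8L2^{-j}\le8L\eta.$$
After at most $\log_2N\le L$ rounds, fewer than $16L$ fractional coordinates remain. Round them up.

Since topping up, $\mu(t)$ has changed by at most $24L^2\eta\le R\eta/4$. Meanwhile, $D(\tau)$, the mass and the fee have risen by at most $16L\eta_x(\tau)$, $16L$ and $16L\bar c$. This proves (b)–(d). Each round solves a linear program whose coefficients come from the data, so it adds only polynomially many bits to a common denominator. □

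### A.4 Accuracy of the Models: Proof of Lemma 4

**The guess.** Let $T^+\supseteq T$ be the rounding of $T$. Put $B=100LR$ and
$$W(t)=\sqrt{B\,V(p_{T^+}(t))}+B.$$
Let $\tau$ be the lowest threshold with $\mu_{T^+}(\tau)\le k-W(\tau)$. If there is none, let $\tau$ be the top threshold. Write $W=W(\tau)$ and $\hat V=V(p_{T^+}(\tau))$.

Let $j$ have the largest $p_j(\tau)$ outside $T^+$. Form $y$ from $T^+$ by raising coordinate $j$ until $\mu_N(\tau)-\mu_y(\tau)$ is an integer multiple of $p_j(\tau)$. If no option outside $T^+$ has a positive chance at $\tau$, take $y=T^+$. Put $\hat\mu=\mu_y(\tau)$, and let $\hat D$ be $D_y(\tau)$ rounded down to a multiple of $1/N$. This is a guess, $y\in\mathcal X$, and the fee bound follows from Lemma 3(d).

By Lemma 3, the rounding $S$ of any $x\in\mathcal X$ obeys
$$0\le\mu_S(\tau)-\hat\mu\le6LR,\qquad|V(p_S(\tau))-\hat V|\le B.\tag{6}$$

**Thresholds $t\ge\tau$.** Parts (b) and (c) are immediate, as $\Phi(p_T(t))\le\mu_T(t)\le\mu_y(t)$. For (a), either all chances vanish at $\tau$, or $\mu_S(\tau)\le k-W/2$. In the latter case, (6) and Bernstein's inequality show that the yield at $\tau$ exceeds $k$ with chance at most $e^{-L}$. The yield at $t$ is stochastically smaller. Thus $\Phi(p_S(t))\ge\mu_S(t)-Ne^{-L}$, and Lemma 3(b) gives (a).

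**Thresholds $t<\tau$.** Part (a) follows from Lemma 3(b), since the model is exact at $S$.

For the other parts, note that threshold $\tau-1$ fails the inequality defining $\tau$. The mean and variance change by at most 1 between consecutive thresholds. Hence $0\le k-\hat\mu\le2W$. So for $\hat\mu\le\mu\le k+W$, (6) gives
$$\|q_t^S(\mu)-p_S(\tau)\|_1\le6LR+3W\le4W.\tag{7}$$
In particular, this vector has variance $\hat V+O(W)$. Bernstein's inequality then gives $\psi_t^S(k+W)\ge k-\zeta$, and likewise for $S'$. We may therefore assume $\mu\le k+W$ in (b), and $\mu_y(t)\le k+W$ in (c). In each case, we construct two vectors to which Lemma 2 applies.

*The vectors for (b).* Put $\eta=\max\{\eta_x(t),\eta_{x'}(t)\}$ and $\Lambda=\{i:p_i(t)>\eta\}$. By Lemma 3(a), $\Lambda\subseteq S\cap S'$. Also, $\Lambda$ is an initial segment of the pouring order. So $q=q_t^S(\mu)$ and $q'=q_t^{S'}(\mu)$ agree on $\Lambda$. By Lemma 1(b),
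$$\psi_t^{S'}(\mu+K\eta)\ge\Phi(q'\oplus K\eta).$$
In this case, set $S''=S'$.

*The vectors for (c).* Put $\eta=\max\{\eta_x(t),\eta_T(t)\}$, and define $\Lambda$ as before. Now $\Lambda\subseteq S\cap T^+$. Since $y=1$ on $\Lambda$,
$$\sum_{i\in\Lambda}p_i(\tau)\le\hat\mu,\qquad\sum_{i\in\Lambda}\big(p_i(t)-p_i(\tau)\big)\le\mu_y(t)-\hat\mu.$$
So $q_t^S(\mu_y(t))$ equals $p_i(t)$ at every $i\in\Lambda$.

Let $q=p_T(t)$ and $g=\mu_y(t)-\mu_T(t)$. Lemma 3 gives $R\eta_T(t)/4\le g\le W$. Obtain $q'$ from $q_t^S(\mu_y(t))$ by removing total mass $g$. First delete the coordinates in $\Lambda\setminus T$, whose mass is at most $g$. Take the rest from outside $\Lambda$, including the Poisson term. Then $q'$ has the same mean as $q$, and agrees with it on $\Lambda$. By Lemma 1(b) and $R/4\ge K$,
$$\psi_t^S\big(\mu_y(t)+K\eta_x(t)\big)\ge\Phi\big(q'\oplus(g+K\eta_x(t))\big)\ge\Phi(q'\oplus K\eta).$$
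Also $\|q-p_{T^+}(\tau)\|_1\le g+3W$. In this case, set $S''=T^+$.

*Applying Lemma 2.* In both cases, it remains to show $\Phi(q'\oplus K\eta)\ge\Phi(q)-\zeta$. The vectors $q,q'$ have equal means, agree on $\Lambda$, and have Bernoulli coordinates at most $\eta$ elsewhere. By (7), one lies within $\ell_1$ distance $5W$ of $p_S(\tau)$, and the other within $5W$ of $p_{S''}(\tau)$. These two pivot vectors also agree on $\Lambda$, and are at most $\eta$ elsewhere. Comparing sums of squares outside $\Lambda$ gives
$$|D(q)-D(q')|\le20\eta W+|D_S(\tau)-D_{S''}(\tau)|.$$
The last term is at most $N\eta^2$. By Lemma 3(c) and the definition of $\mathcal X$, it is also at most $1/N+O(LR\eta)$. Since $\min\{N\eta^2,1/N\}\le\eta$, we obtain $|D(q)-D(q')|=O(\eta W)$.

Let $\sigma^2$ be the smaller variance of $q,q'$. Both variances are $\hat V+O(W)$, so $\hat V\le\sigma^2+O\big((B\hat V)^{1/2}+B\big)$. It follows that $\hat V^{1/2}=O(\sigma+\sqrt B)$, and thus $W=O(\sqrt B(\sigma+\sqrt B))$.

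Lemma 2 now applies, with $\min\{\eta,1\}$ and a constant multiple of $B$. The required addition is $O(\eta\sqrt{LB})=O(\eta\sqrt\kappa L^3)$, which is at most $K\eta$ for large $C_1$. The error is $O(k+W)e^{-L}$, which is at most $\zeta$ for large $C_0$. □

### A.5 The Marginal Test: Proof of Theorem 2

We use the original data. Let $A=S\setminus T$ and $I=T\setminus S$. Fix a threshold, and suppress it in the notation. Write $Y_Z$ for the yield of a set $Z$, and put
$$P=\Pr(Y_S<k),\qquad P_i=\Pr(Y_{S\setminus\{i\}}<k),\qquad\Delta=\Phi(p_T)-\Phi(p_S).$$
Let $h_j=-\ln(1-p_j)\in[0,\infty]$ and $H=\sum_{j\in I}h_j$. We first show that
$$\Delta\le P\min\{k,\ H-\mu_A\}.\tag{8}$$

The bound $\Delta\le E(k-Y_S)^+\le kP$ is clear. So assume $H<\infty$, and let $g(y)=E\min\{k,Y_{S\cap T}+y\}$. This function is concave and weakly increasing. Since $Y_I$ is stochastically below a Poisson variable $Q$ of mean $H$, we have $\Phi(p_T)\le Eg(Q)$.

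Suppose $H\ge\mu_A$, and let $Q'$ be an independent Poisson variable of mean $H-\mu_A$. Lemma 1(b) and concavity give
$$Eg(Q)\le Eg(Y_A+Q')\le\Phi(p_S)+P(H-\mu_A).$$
Suppose instead that $H<\mu_A$, and scale all chances in $A$ by $H/\mu_A$. By Lemma 1(b), the resulting value of $\Phi$ is at least $Eg(Q)$. By Lemma 1(a), every partial derivative during the scaling is at least $P$. So the scaling loses at least $P(\mu_A-H)$. This proves (8).

Put $\lambda=2k\ln2+2\ln(1+M)$. The vectors $(p_i(t))_{i\in A}$, together with zero, are totally ordered. Insert into this chain a vector $\delta$ with sum $\lambda$. If all sums are below $\lambda$, let $\delta$ be the largest vector. In the same way, insert a vector $\gamma$ into the chain $(h_j(t))_{j\in I}$ at sum $\lambda+k$.

At each threshold, either $h\le\gamma$, or else $h\ge\gamma$ and $\sum_j\gamma_j=\lambda+k$. Since $(1+z)(1-e^{-z})\ge z$, both cases give
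$$\sum_{j\in I}(1+\gamma_j)p_j\ge\min\{H,\lambda+k\}.$$

At thresholds with $\mu_A\le\lambda$, we have $p_i\le\delta_i$ on $A$, and hence $P\ge(1-\delta_i)P_i$. So (8) yields
$$\Delta\le\sum_{j\in I}(1+\gamma_j)p_jP-\sum_{i\in A}(1-\delta_i)p_iP_i.\tag{9}$$

At the other thresholds, use
$$\Delta\le E(k-Y_S)^+=k\Pr(Y_S\le k)-\sum_{i\in S}p_iP_i.$$
Thus (9) holds with the extra term $k\Pr(Y_S\le k)$. At these thresholds,
$$\Pr(Y_S\le k)\le2^kE2^{-Y_S}\le2^ke^{-\lambda/2}=\frac1{1+M}.$$
So the extra term is at most $\Phi(p_S)/M$. Weighted by $w_t$, these terms sum to at most $f(S)/M\le\bar c$.

The marginal test says that $\sum_tw_tp_jP\le c_j$ for $j\in I$, and $\sum_tw_tp_iP_i\ge c_i$ for $i\in A$. Summing (9) over thresholds, and using $\delta_i\le1$, we conclude that
$$v(T)-v(S)\le\bar c\Big(\sum_j\gamma_j+\sum_i\delta_i+1\Big)\le\bar c\,(2\lambda+k+1)\le\big(5k+4\ln(1+M)\big)\bar c.\qquad\square$$
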